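# A Sharp $K^{-2/5}$ Limit on Relaxing the Separation Condition for the Direct Estimator of Precision Matrix Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Xie and Chen proved consistency and a central limit theorem (CLT) for a direct estimator of the eigenvalues of a precision matrix. They assumed that the sample size $K$ exceeds the cluster splitting threshold $K^*$ by a fixed fraction. We determine exactly how far this assumption can be weakened. We keep their model: complex Gaussian observations, $N/K\to c\in(0,1)$, and a fixed number of distinct eigenvalues with known multiplicities proportional to the dimension $N$. Let $\delta=\max\{(K^*-K)/K,0\}$. We prove that the error of the estimator has exact order $K^{-1}+\delta^{5/2}$ in probability. The estimator is therefore consistent if and only if $\delta\to0$. Its centered CLT holds if and only if $\delta=o(K^{-2/5})$. At the critical scale the limit is Gaussian with an explicit nonzero mean, and the covariance estimator remains consistent. We obtain the corresponding mean for Mestre's estimator and show that neither estimator has uniformly smaller drift.

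**Index Terms.** Precision matrix, random matrix theory, G-estimation, spectral separation, cusp, phase transition.

## I. Introduction

Adaptive detection and portfolio selection both require spectral information about a precision matrix. When the number $K$ of observations is comparable to their dimension $N$, this information cannot be read off the sample covariance matrix (SCM), because each population eigenvalue of large multiplicity spreads into a cluster of sample eigenvalues.

Mestre [2] identified the sample size $K^*$ above which the clusters split. He then constructed a consistent estimator of the covariance eigenvalues by integrating around each cluster [3], and Yao *et al.* [4] proved its CLT. Zhou, Xie and Chen [1] found a closed-form estimator of the precision eigenvalues. They proved its consistency, an $O(K^{-2})$ bias bound, and a CLT with a consistent covariance estimator. All these results assume $\lim K/K^*>1$. Simulations in [1] nevertheless suggest that the direct estimator works well without separation, and better than the inverse of Mestre's estimator. This raises the question of where its guarantees really end.

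The moment estimator of Yao, Kammoun and Najim [5] satisfies a CLT without separation, so the answer must depend on the particular formula of [1]. As for the sample spectrum itself, two clusters touch in a cusp at $K=K^*$. Hachem, Hardy and Najim [6] showed that the local transition, described by the Pearcey kernel, takes place when $|K-K^*|$ is of order $K^{1/2}$. To our knowledge, neither the direct estimator nor Mestre's has been given a limit law at or below the threshold.

This paper makes two contributions, both in the model of [1]. The first is a lower bound. A relative sample deficit $\delta>0$ forces the direct estimator to make an error of order $\delta^{5/2}$, so its centered CLT fails once $K^*-K$ is of order $K^{3/5}$. The second is that this bound is attained: the CLT and the covariance estimator remain valid whenever $K\ge K^*-o(K^{3/5})$. The guarantees thus survive well beyond the Pearcey window, into a range where the clusters have already merged.

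The difficulty is that the integration contour must pass between two consecutive sample eigenvalues, and the estimator contains the reciprocal of their spacing. We control this spacing by an integration by parts inequality. We also need a local law at the cusp. The law in [7] requires regular edges, and the law in [8] loses its precision at spectral scale $K^{-3/5}$, which is exactly our critical scale. We therefore prove the estimate we need. The proof combines the rank-one evolution of Marchenko and Pastur [9] with the method of characteristics of [10], [11].

Section II fixes the model and collects the tools. Section III states the results, and Section IV proves them. Section V works out two examples, and Section VI concludes. Auxiliary proofs are in the Supplementary Material.

## II. Notations, Assumptions and Useful Results

### A. Notations and Assumptions

*1) Notations:* We write $t^+=\max(t,0)$. The relation $A\lesssim B$ means $A\le CB$ for large $K$, with $C$ independent of $K$ and of the spectral variable. We write $A\asymp B$ if also $B\lesssim A$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(K^{-D})$ for every $D$. In the description of a limit, parameters stand for their limiting values.

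*2) Assumptions:*

- **(A1)** The precision matrix $\mathbf M$ has a fixed number $L\ge2$ of distinct eigenvalues $\gamma_1>\dots>\gamma_L$, with known multiplicities $N_i$. The $\gamma_i$ converge to distinct positive limits.
- **(A2)** The ratios $c_i=N_i/K$ have positive limits, and $c=N/K$ has a limit below one.
- **(A3)** The $K$ observations are independent, centered, circular complex Gaussian vectors with covariance $\mathbf M^{-1}$.

Let $x_1<\dots<x_N$ be the eigenvalues of the SCM $\hat{\mathbf R}$. Put $k_m=N_1+\dots+N_m$ and $\mathcal N_m=\{k_{m-1}+1,\dots,k_m\}$. In these variables, the direct estimator of [1] is
$$\breve\gamma_m=\frac1{KN_m}\sum_{j\in\mathcal N_m}\Big(\frac{K-N}{x_j}+\sum_{i\ne j}\frac1{x_j-x_i}\Big).\tag{1}$$

Let $\hat\mu$ have mass $1/K$ at each $x_j$ and mass $1-c$ at zero, and let $\hat\omega(z)=\int(z-t)^{-1}d\hat\mu(t)$. For a measure $\nu$, define
$$\mathcal E_\nu(A,B)=\frac12\iint_{x\ne y}\frac{(1_A(x)-1_A(y))(1_B(x)-1_B(y))}{(x-y)^2}\,d\nu(x)\,d\nu(y).$$
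The covariance estimator of [1] is $\hat\Theta_{mn}=\mathcal E_{\hat\mu}(\hat J_m,\hat J_n)/(c_mc_n)$, where $\hat J_m=\{x_j:j\in\mathcal N_m\}$.

Mestre's estimator of $1/\gamma_m$ is $\hat\lambda_m=c_m^{-1}\sum_{j\in\mathcal N_m}(x_j-\zeta_j)$. Here $\zeta_j$ is the zero of $\hat\omega$ in $(x_{j-1},x_j)$, with $x_0=0$.

To quantify separation, put
$$\Xi(w)=\sum_i\frac{c_iw^2}{(\gamma_i-w)^2}.$$
We have $\Xi'(w)=2w\sum_ic_i\gamma_i(\gamma_i-w)^{-3}$, and this sum increases on $(\gamma_{m+1},\gamma_m)$. So $\Xi$ has a unique minimizer $w_m$ there. For $m<L$, define
$$\delta_m=\Xi(w_m)-1,\qquad \sigma_m=\frac{\Xi''(w_m)}2=3w_m\sum_i\frac{c_i\gamma_i}{(\gamma_i-w_m)^4},\qquad \kappa_m=\frac{2\sqrt3}{5\pi w_m^2\sigma_m^{3/2}}.\tag{2}$$

The threshold $K^*=\max_mK\Xi(w_m)$ depends only on $\mathbf M$, and $\max_m\delta_m=(K^*-K)/K$. The separation assumption (A4) of [1] says that $\lim\delta_m<0$ for all $m$. We do not assume it.

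### B. Useful Results in RMT

Define
$$F(w)=\frac1w+\sum_i\frac{c_i}{\gamma_i-w},\qquad h(w)=\sum_i\frac{c_i}{|\gamma_i-w|^2}-\frac1{|w|^2}.$$
Then $\operatorname{Im}F(w)=h(w)\operatorname{Im}w$ and $F'(w)=(\Xi(w)-1)/w^2$.

The following facts are classical; see [9], [12] and [6, Sec. 2.2]. For $z=x+\mathrm i\eta$ with $\eta>0$, the equation $F(w)=z$ has a unique solution $\omega(z)$ in the lower half-plane. It satisfies $\omega(z)=\int(z-t)^{-1}d\mu(t)$ for a probability measure $\mu$. This measure has mass $1-c$ at zero and is otherwise supported in
$$\mathcal S=[(1-\sqrt c)^2/\gamma_1,\ (1+\sqrt c)^2/\gamma_L].$$
The function $\omega$ extends continuously to $(0,\infty)$. With $v(z)=-\operatorname{Im}\omega(z)$, the density of $\mu$ there is $v(x)/\pi$. Below the real axis we set $\omega(\bar z)=\overline{\omega(z)}$.

We use the CLT of Bai and Silverstein [13, Lemma 1.1], combined with Cauchy's formula. Under (A1)–(A3), $K(\hat\omega-\omega)$ converges in distribution to a centered Gaussian process $\mathcal M$, uniformly on compact sets disjoint from the limit of $\mathcal S\cup\{0\}$. The process satisfies $\mathcal M(\bar z)=\overline{\mathcal M(z)}$ and
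$$E\mathcal M(z_1)\mathcal M(z_2)=\frac{\omega'(z_1)\omega'(z_2)}{(\omega(z_1)-\omega(z_2))^2}-\frac1{(z_1-z_2)^2}.\tag{3}$$
Taking $z_2=\bar z_1$ gives $E|\mathcal M(z)|^2\le1/(4\eta^2)$.

Fix $u_0>0$ small and $u_1$ large. By the atom at zero and the standard tail bounds for Gaussian singular values, we may assume that:

- $\mathcal S\subset(2u_0,u_1/2)$, $\omega(u_0)>\gamma_1$ and $\omega(u_1)<\gamma_L$;
- w.h.p., every $x_j$ lies in $(2u_0,u_1/2)$ and $\hat\omega(u_0)>0$.

Let $\mathcal D=\{x+\mathrm i\eta:u_0\le x\le u_1,\ 0<\eta\le1\}$. The first lemma collects regularity properties (compare [8]).

**Lemma 1.** *On $\overline{\mathcal D}$, the function $\omega$ takes values in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$, and*
$$|\gamma_i-\omega|\asymp1,\qquad v\gtrsim\eta,\qquad h(\omega)\le0,\qquad|\omega(z)-\omega(z')|\lesssim|z-z'|^{1/3}.$$
*Also $\operatorname{Re}\omega>0$ on $[u_0,u_1]$. For each $a>0$, the function $(a^2+t^2)^2h(a+\mathrm it)$ strictly decreases in $t>0$.*

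*Proof.* See Appendix A. ∎

**Lemma 2.** *Assume (A1)–(A3), and fix $\epsilon>0$ and $p\ge2$. If $z\in\mathcal D$ and $K\eta v(z)\ge K^\epsilon$, then*
$$\|\hat\omega(z)-\omega(z)\|_{L^p}\lesssim\frac{\log(2/\eta)}{K\eta}.\tag{4}$$
*Moreover, w.h.p., for all $z\in\mathcal D$ and $x\in[u_0,u_1]$,*
$$|\hat\omega(z)-\omega(z)|\le\frac{K^\epsilon}{K\eta},\qquad K|\hat\mu((0,x])-\mu((0,x])|\le K^\epsilon.\tag{5}$$

*Proof.* See Appendix B. ∎

Finally, let $s(z)=\int(z-t)^{-1}d\nu(t)$ for a finite positive measure $\nu$. Writing the difference below as a single integral gives
$$|s(x+\mathrm i\eta)-s(x+\mathrm i\ell)|\le(\ell/\eta)\,|\operatorname{Im}s(x+\mathrm i\ell)|,\qquad0<\eta\le\ell.\tag{6}$$
If $\operatorname{dist}(x,\operatorname{supp}\nu)\ge\ell$, the factor $\ell/\eta$ can be replaced by $\sqrt2$, and $\eta=0$ is allowed.

## III. Main Results

### A. The Spacing Between Two Blocks of Sample Eigenvalues

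In (1), the terms with both indices in the same block cancel. The dangerous denominators are the spacings between consecutive blocks. The following inequality controls any prescribed spacing using only an upper bound on the local density.

**Proposition 1.** *Assume (A1)–(A3). Let $1\le k<N$ and $0<\ell\le u_0/2$, and put $n_\ell=K\ell|\operatorname{Im}\hat\omega(x_k+\mathrm i\ell)|$. Then*
$$E\,\frac{1\{x_1\ge2u_0\}}{x_{k+1}-x_k}\lesssim\frac{E\,n_\ell^3}{\ell}.$$

*Proof.* See Appendix C. ∎

### B. The Estimator Without Separation

*1) The first-order behavior:* For $1\le m<L$, choose $q_m$ with $\mu((0,q_m])=k_m/K$. Put $q_0=0$, $q_L=u_1$ and $\beta_0=\beta_L=0$. For $1\le m<L$, define
$$\beta_m=\int_{(0,q_m]}\operatorname{Re}\omega\,d\mu-\sum_{i\le m}c_i\gamma_i.$$

**Theorem 1.** *Under (A1)–(A3), for every $\epsilon>0$,*
$$\breve\gamma_m-\gamma_m=\frac{\beta_m-\beta_{m-1}}{c_m}+O_P(K^{-1+\epsilon}).$$
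*For $1\le m<L$ we have $\beta_m\asymp(\delta_m^+)^{5/2}$. If $\delta_m\to0$, then $\beta_m=(\kappa_m+o(1))(\delta_m^+)^{5/2}$.*

*In particular, $\breve{\boldsymbol\gamma}-\boldsymbol\gamma\to0$ in probability if and only if $\lim\delta_m\le0$ for every $m<L$.*

*2) The second-order behavior:*

**Theorem 2.** *Assume (A1)–(A3).*

*(i) Suppose that $K^{2/5}\delta_m^+\to s_m<\infty$ for every $m<L$. Put $B_m=\kappa_ms_m^{5/2}$, $B_0=B_L=0$ and $J_m=(q_{m-1},q_m]$. Then*
$$K(\breve{\boldsymbol\gamma}-\boldsymbol\gamma)\xrightarrow{d}\mathcal N(\mathbf b,\boldsymbol\Theta),\qquad b_m=\frac{B_m-B_{m-1}}{c_m},\qquad\Theta_{mn}=\frac{\mathcal E_\mu(J_m,J_n)}{c_mc_n}.$$
*The matrix $\boldsymbol\Theta$ is finite and positive definite, and $\hat{\boldsymbol\Theta}\to\boldsymbol\Theta$ in probability.*

*(ii) If $K^{2/5}\delta_m\to+\infty$ for some $m$, then $K\beta_m\to\infty$ and $\beta_m^{-1}\sum_{i\le m}c_i(\breve\gamma_i-\gamma_i)\to1$ in probability.*

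**Corollary 1.** *Under (A1)–(A3), $K(\breve{\boldsymbol\gamma}-\boldsymbol\gamma)$ has a centered Gaussian limit if and only if*
$$(K^*-K)^+=o(K^{3/5}).$$
*In all cases, the ratio of $\|\breve{\boldsymbol\gamma}-\boldsymbol\gamma\|$ to $K^{-1}+\max_m(\delta_m^+)^{5/2}$ is bounded in probability, and so is its reciprocal.*

*Remark 1:* These lower bounds concern the estimator (1). They are not minimax bounds over all estimators; compare [5].

*3) Comparison with Mestre's estimator:*

**Theorem 3.** *Under the assumptions of Theorem 2(i), the vector with entries $K(1/\hat\lambda_m-\gamma_m)$ has a Gaussian limit. Its covariance does not depend on the $s_m$, and its mean has entries*
$$\frac{\gamma_m^2}{c_m}\Big(\frac{B_m}{w_m^2}-\frac{B_{m-1}}{w_{m-1}^2}\Big),$$
*where the terms containing $B_0$ or $B_L$ are omitted.*

*Remark 2:* For the largest precision eigenvalue, inversion multiplies the drift $b_1$ by $(\gamma_1/w_1)^2>1$. For the smallest, it multiplies $b_L$ by $(\gamma_L/w_{L-1})^2<1$. In the critical window, the advantage reported in [1] thus holds for the drift at one end of the spectrum and is reversed at the other.

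## IV. Proofs of Theorems 1–3

### A. The Deterministic Error

For $x\in(u_0,u_1]$, let $\Gamma_x$ be the positively oriented boundary of $[u_0,x]\times[-1,1]$. Let $f$ be analytic on $\mathbb C\setminus(-\infty,0]$ and real on $(0,\infty)$. By Cauchy's theorem,
$$I_f(x):=\frac1{2\pi\mathrm i}\int_{\Gamma_x}f(\omega(z))\,dz=-\frac1\pi\int_{u_0}^x\operatorname{Im}f(\omega(t))\,dt.\tag{7}$$
For $f(w)=w$, this equals $\mu((0,x])$.

Write $\omega(x)=a-\mathrm iv$ and substitute $z=F(w)$. The image path runs from $a-\mathrm iv$ through the lower half-plane to $\omega(u_0)>\gamma_1$, and returns through the upper half-plane to $a+\mathrm iv$. Close it by a vertical segment, take residues, and integrate by parts on the segment. If $a$ is not one of the $\gamma_i$, this gives
$$I_f(x)=\sum_{\gamma_i>a}c_if'(\gamma_i)-\frac1{2\pi}\int_{-v}^vf'(a+\mathrm it)\big(F(a+\mathrm it)-x\big)\,dt.\tag{8}$$
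For $f(w)=(w-a)^2/2$, the formula also holds when $a=\gamma_i$, since $fF'$ is then regular at $a$.

Fix $m<L$ and abbreviate $k_m,\delta_m,\sigma_m,\kappa_m,q_m,\beta_m,w_m$ to $k,\delta,\sigma,\kappa,q,\beta,w_*$. From now on, $a=\operatorname{Re}\omega(q)$. Define
$$\beta_f=I_f(q)-\sum_{i\le m}c_if'(\gamma_i).$$
This equals $\beta$ for $f(w)=w^2/2$. It does not change when an affine function is added to $f$.

**Lemma 3.**

*(a) If $\delta\le0$, we may take $q=F(w_*)$, and we do so. Then $\omega(q)=w_*$, $\beta_f=0$ and $\operatorname{dist}(q,\operatorname{supp}\mu)\gtrsim|\delta|^{3/2}$.*

*(b) If $\delta>0$, then $q$ is unique and $\beta>0$.*

*(c) The quantities $q$, $\omega(q)$ and $\beta$ converge to their values for the limiting parameters.*

*(d) If $\delta\to0$ through positive values, then $v(q)^2\sim3\delta/\sigma$ and $\beta_f=(f''(w_*)\kappa+o(1))\delta^{5/2}$.*

*(e) If $\delta\to0$, there is a constant $C$ such that $v(x)\gtrsim|x-q|^{1/3}$ whenever $C|\delta|^{3/2}\le|x-q|\le1/C$.*

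*Proof.* (a) Let $w\in(\gamma_{m+1},\gamma_m)$ satisfy $\Xi(w)\le1$, that is, $h(w)\le0$. Lemma 1 gives $h(w-\mathrm it)<0$ for $t>0$, so $\omega(F(w-\mathrm it))=w-\mathrm it$. By Cauchy–Schwarz, $wF(w)\ge1-\sqrt{c\,\Xi(w)}>0$. Letting $t\to0$ yields $\omega(F(w))=w$.

Since $\omega$ decreases on $(0,u_0]$ and on $[u_1,\infty)$, we have $F(w)\in(u_0,u_1)$. Formula (8) with $v=0$ now gives $\mu((0,F(w_*)])=k/K$ and $\beta_f=0$.

For $|w-w_*|\le|\delta|^{1/2}/C$, we have $-F'(w)\gtrsim|\delta|$. The density vanishes on the image of this interval under $F$, which proves the distance bound.

(b) Suppose that $\mu((0,x])=k/K$ and that $\omega(x)$ is real. By (8), $\omega(x)\in(\gamma_{m+1},\gamma_m)$, and by Lemma 1, $\Xi(\omega(x))\le1$. This is impossible if $\delta>0$. Hence $v=v(q)>0$, the point $q$ is unique, and $h(a+\mathrm iv)=0$.

Apply (8) to $(w-a)^2/2$:
$$\beta=\Big[\sum_ic_i(\gamma_i-a)^+-\sum_{i\le m}c_i(\gamma_i-a)\Big]+\frac1\pi\int_0^vt^2h(a+\mathrm it)\,dt.\tag{9}$$
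The bracket is nonnegative. By the last assertion of Lemma 1, the integrand is positive on $(0,v)$.

(c) The function $\omega$ converges pointwise, and hence uniformly on $\overline{\mathcal D}$ by Lemma 1. It remains to show that $q$ converges. If $\lim\delta<0$, this follows from (a). Otherwise the limiting quantile is unique. For $\lim\delta>0$, this is (b). For $\lim\delta=0$, the argument of (b) shows that a quantile with zero density must equal $F(w_*)$, which excludes an interval of quantiles.

(d) For small $u=\alpha+\mathrm it$, Taylor's formula gives
$$\begin{aligned}
F'(w_*+u)&=w_*^{-2}(\delta+\sigma u^2)+O(|\delta u|+|u|^3),\\
h(w_*+u)&=w_*^{-2}(\delta+\sigma\alpha^2-\sigma t^2/3)+O(|\delta u|+|u|^3).
\end{aligned}\tag{10}$$
The second line follows by averaging $\operatorname{Re}F'$ along a vertical segment.

By (c), $a-w_*$ and $v=v(q)$ tend to zero. Formula (8) with $f(w)=w$ therefore gives
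$$\int_{-v}^v(F(a+\mathrm it)-q)\,dt=0.\tag{11}$$
Integrating by parts, we get $\int_{-v}^vtF'(a+\mathrm it)\,dt=0$, so $F''(a)=O(v^2)$. Since $F''(w_*+\alpha)=2\sigma\alpha/w_*^2+O(\delta+\alpha^2)$, it follows that $a-w_*=O(\delta+v^2)$.

The equation $h(a+\mathrm iv)=0$ now gives $v^2\sim3\delta/\sigma$. The bracket in (9) vanishes, and
$$\beta\sim\frac1{\pi w_*^2}\Big(\frac{\delta v^3}3-\frac{\sigma v^5}{15}\Big)\sim\kappa\,\delta^{5/2}.$$
For general $f$, insert $f'(a+\mathrm it)=f'(a)+\mathrm itf''(a)+O(t^2)$ in (8). On the segment, $F-q=O(v^3)$. Using (11), we obtain $\beta_f=f''(a)\beta+O(v^6)$.

(e) By (a) and the proof of (d), $\omega(q)-w_*=O(|\delta|^{1/2})$. Put $u=\omega(x)-w_*$, which is small by Lemma 1. The first line of (10) gives $|x-q|\lesssim|u|^3+|\delta|^{3/2}$. For $C$ large, it follows that $|u|\gtrsim|x-q|^{1/3}$ and that $|\delta|/|u|^2$ is small. The second line of (10), together with $h(\omega(x))\le0$, then gives $v(x)^2\ge|u|^2/2$. ∎

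For $m=L$, formula (8) gives $\beta_f=0$ directly.

### B. Choice of a Crossing Point

Fix $0<\epsilon\le1/400$ and put
$$\eta_*=K^{-1/15},\qquad r=K^{-1/45},\qquad d=K^{-1+3\epsilon}.$$

**Lemma 4.** *With probability tending to one, $x_{k+1}-x_k\ge2K^{-1-4\epsilon}$. If $\delta\le K^{-1/20}$, then with probability tending to one there is a point*
$$y\in[x_k+d,\ x_{k+1}-d]\quad\text{with}\quad|y-q|\le\eta_*.$$

*Proof.* Take $\ell=1/K$ in Proposition 1. We have $n_\ell\le K$ always, and $n_\ell\lesssim K^\epsilon$ w.h.p. by (5). The expectation in Proposition 1 is thus $O(K^{1+3\epsilon})$, and Markov's inequality proves the first claim.

Suppose next that $|\delta|\le K^{-1/20}$. Then $|\delta|^{3/2}=o(\eta_*)$. By Lemma 3(e), $\mu$ has mass $\gtrsim\eta_*^{4/3}$ on each side of $q$ within distance $\eta_*$. By (5), both $x_k$ and $x_{k+1}$ lie within $\eta_*$ of $q$ w.h.p.

Since $v(q)\lesssim K^{-1/40}$, Lemma 1 gives $v(x_k+\mathrm i\ell)\lesssim r$ for $\ell=1/(Kr)$. Again $n_\ell\lesssim K^\epsilon$ w.h.p., so Proposition 1 yields
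$$P(x_{k+1}-x_k<2d)\lesssim K^{6\epsilon}r\to0.$$
Take $y=(x_k+x_{k+1})/2$.

If $\delta<-K^{-1/20}$, Appendix D shows that $y=q$ works. ∎

### C. The Stochastic Error

We use two functions $f$. For $f(w)=w^2/2$, let $T_{f,m}=\sum_{i\le m}N_i\breve\gamma_i$. For $f(w)=\log w$, let $T_{f,m}=\sum_{i\le m}N_i\hat\lambda_i$. Restoring the index $m$, put
$$D_{f,m}=T_{f,m}-\sum_{i\le m}N_if'(\gamma_i)-K\beta_{f,m}.$$

**Proposition 2.** *(a) For $f(w)=w^2/2$, we have $D_{f,m}=O_P(K^{6\epsilon})$.*

*(b) Jointly over both functions $f$, over $m=L$, and over all $m<L$ for which $\delta_m\le K^{-1/20}$ eventually,*
$$D_{f,m}\xrightarrow{d}Z_{f,m}:=\frac1{2\pi\mathrm i}\int_{\Gamma_{q_m}}\big(f'(\omega)-f'(a_m)\big)\mathcal M\,dz.$$

*Proof.* Let $y\in(x_k,x_{k+1})$, or let $y=q=u_1$ if $m=L$. The residue theorem gives
$$T_{f,m}=\frac K{2\pi\mathrm i}\oint_{\Gamma_y}f(\hat\omega)\,dz,\qquad k=\frac K{2\pi\mathrm i}\oint_{\Gamma_y}\hat\omega\,dz.$$
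For the logarithm we need $\hat\omega(y)>0$, which is verified below. In that case $\Gamma_y$ encloses exactly the zeros $\zeta_1,\dots,\zeta_k$, and the identity follows by integration by parts.

Put $\tilde f(w)=f(w)-f(a)-f'(a)(w-a)$. Since $\mu((0,q])=k/K$,
$$D_{f,m}=\frac K{2\pi\mathrm i}\int_{\Gamma_y}\big[\tilde f(\hat\omega)-\tilde f(\omega)\big]dz+K\big[I_{\tilde f}(y)-I_{\tilde f}(q)\big].\tag{12}$$
We work on the events in (5) and Lemma 4. The $\mu$-mass between $y$ and $q$ is then at most $K^{-1+\epsilon}$. By symmetry, it suffices to estimate the upper half of the contour.

(a) For $m<L$, take $y$ to be the midpoint of $(x_k,x_{k+1})$. Put $d'=K^{-1-4\epsilon}$. By (7), the second term of (12) is $O(K^\epsilon)$.

The integrand in the first term is $O(|\hat\omega-\omega|+|\hat\omega-\omega|^2)$. By (5), the part with $\eta\ge d'$ contributes $O(K^\epsilon\log K+K^{2\epsilon}/(Kd'))$. For $\eta<d'$, the second form of (6) gives $|\hat\omega|\lesssim K^{5\epsilon}$, so this part contributes $O(Kd'K^{10\epsilon})$. Both contributions are $O(K^{6\epsilon})$.

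(b) For $m<L$, take $y$ from Lemma 4. Within distance $2\eta_*$ of $q$, we have $|\omega-a|\lesssim r$. For $w,w'$ near $a$,
$$|\tilde f(w)-\tilde f(w')|\lesssim|w-w'|\,(|w-a|+|w'-a|).\tag{13}$$
Taking $w'=\bar w$ and using (7), we see that the second term of (12) is $O(K^\epsilon r)=o(1)$.

Fix a small $\vartheta>0$. Deform the upper half of $\Gamma_y$ into four pieces.

1. *From $y$ to $y+\mathrm id$.* By (5) and the second form of (6), $|\hat\omega-a|\lesssim K^{-2\epsilon}$ here. In particular, $\hat\omega(y)>0$. By (13), the contribution is $O(KdK^{-4\epsilon})=O(K^{-\epsilon})$.

2. *From $y+\mathrm id$ through $y+\mathrm i\eta_*$ to $q+\mathrm i\eta_*$.* By (5) and (13), the contribution is
$$\lesssim\int\frac{K^\epsilon}\eta\Big(r+\frac{K^\epsilon}{K\eta}\Big)|dz|\lesssim K^\epsilon r\log K+K^{-\epsilon}\to0.$$

3. *From $q+\mathrm i\eta_*$ to $q+\mathrm i\vartheta$.* Here $|\omega-a|+|\hat\omega-a|\lesssim\eta^{1/3}$ and $K\eta v\gtrsim K\eta_*^2$. By (4) and (13), the expected modulus of the contribution on our event is
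$$\lesssim\int_0^\vartheta\eta^{-2/3}\log(2/\eta)\,d\eta.$$

4. *The rest of the upper half of $\Gamma_q$.* This stays at a positive distance from $\mathcal S$. By Taylor's formula, Lemma 3(c) and the Bai–Silverstein CLT, its contribution converges to the corresponding part of $Z_{f,m}$, jointly in $f$ and $m$.

The omitted part of $Z_{f,m}$ has $L^2$ norm $O(\vartheta^{1/3})$, because $E|\mathcal M|^2\le1/(4\eta^2)$. Let $K\to\infty$ and then $\vartheta\to0$. ∎

### D. Calculation and Estimation of the Covariance

Assume the hypothesis of Theorem 2(i), and write $Z_m=Z_{f,m}$ for $f(w)=w^2/2$. We claim that, for $m\le n$,
$$EZ_mZ_n=\int_{(0,q_m]}\int_{\{0\}\cup(q_n,\infty)}\frac{d\mu(t)\,d\mu(x)}{(x-t)^2}=\mathcal E_\mu((0,q_m],(0,q_n]).\tag{14}$$

Suppose first that all limiting $\delta_i$ are negative. Since $F\circ\omega$ is the identity, $\omega$ is injective and the kernel (3) is analytic near the contours. We may therefore place the first contour strictly inside the second.

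In the first term of (3), use $\omega(z_1)$ and $\omega(z_2)$ as variables. The inner integral is a constant multiple of a winding number, which does not vary along the second curve. The outer integral then vanishes. The second term gives
$$-\frac1{2\pi\mathrm i}\oint_{\Gamma_{q_n}}(\omega(z)-a_n)\int_{(0,q_m]}\frac{d\mu(x)}{(x-z)^2}\,dz,$$
which equals (14) by residues.

If some limiting $\delta_i$ vanish, multiply all $c_i$ by $1-t$ and let $t\downarrow0$. For $t>0$, all $\delta_i$ are negative. By Lemma 1, the contour integrand is $O(|\eta_1\eta_2|^{-2/3})$, and the density is $O(|x-q_m|^{1/3})$, uniformly in small $t$. Dominated convergence on both sides proves (14) and its finiteness.

We next show that the empirical version of (14) converges to it. We have $\hat\mu\to\mu$ weakly and $y\to q_m$, in probability. It therefore suffices to control the case $m=n<L$ and the pairs $x_i<y<x_j$ within distance $\vartheta$ of $y$. Both points are at distance at least $d$ from $y$, so
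$$\frac1{(x_j-x_i)^2}\lesssim\int_{d/2}^\vartheta\frac{\eta\,d\eta}{|y+\mathrm i\eta-x_i|^2\,|y+\mathrm i\eta-x_j|^2}.$$
By Lemma 1 and (5), these pairs contribute at most a constant times
$$\int_{d/2}^\vartheta|\operatorname{Im}\hat\omega(y+\mathrm i\eta)|^2\frac{d\eta}\eta\lesssim r^2\log K+\vartheta^{2/3}+K^{-4\epsilon}.$$
Let $K\to\infty$ and then $\vartheta\to0$. By bilinearity, $\hat{\boldsymbol\Theta}\to\boldsymbol\Theta$ in probability.

Finally, the atom at zero alone contributes a positive diagonal matrix to $\boldsymbol\Theta$, and the remainder is positive semidefinite. Hence $\boldsymbol\Theta$ is positive definite.

### E. Completion of the Proofs

For $f(w)=w^2/2$, the definition of $D_{f,m}$ reads
$$K\sum_{i\le m}c_i(\breve\gamma_i-\gamma_i)=K\beta_m+D_{f,m}.\tag{15}$$
Theorem 1 follows from (15), Lemma 3 and Proposition 2(a), since $\epsilon$ is arbitrarily small.

Under the hypothesis of Theorem 2(i), Lemma 3 gives $K\beta_{f,m}\to f''(w_m)B_m$ for $m<L$. Taking differences in (15), and using Proposition 2(b) and (14), proves that part. The same argument with $f=\log$, followed by the delta method, proves Theorem 3.

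For Theorem 2(ii), note that $K\beta_m\asymp K\delta_m^{5/2}\to\infty$. Along indices with $\delta_m\le K^{-1/20}$, we have $D_{f,m}=O_P(1)$. Along the others, $K\beta_m\gtrsim K^{7/8}$ and $D_{f,m}=O_P(K^{6\epsilon})$. In both cases $D_{f,m}=o_P(K\beta_m)$.

The same dichotomy gives $D_{f,m}=O_P(1+K\beta_m)$ in general, which is the upper bound in Corollary 1. Every subsequence has a further subsequence along which all $K^{2/5}\delta_m^+$ converge in $[0,\infty]$ and the index of the largest is constant. If one limit is infinite, Theorem 2(ii) gives the lower bound and excludes tightness. Otherwise Theorem 2(i) gives a nondegenerate Gaussian limit. Since $\sum_{i\le m}c_ib_i=B_m$, this limit is centered exactly when all $s_m$ vanish. This proves Corollary 1. ∎

## V. Numerical Examples

Both examples are evaluated in closed form.

### A. Two Eigenvalues in the Critical Window

Let $(\gamma_1,\gamma_2)=(1,1/8)$ and $N_1=N_2=N/2$. Then $w_1=5/12$ and $K^*=125N/98$. At the threshold,
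$$\sigma_1=3(72/35)^2,\qquad\kappa_1=\frac{343}{3888\pi}.$$
If $(K^*-K)/K^{3/5}\to s\ge0$, the limiting mean of $K(\breve{\boldsymbol\gamma}-\boldsymbol\gamma)$ is
$$\frac{875}{3888\pi}\,s^{5/2}\,(1,-1)^T.$$
The usual two-sided intervals built from $\hat{\boldsymbol\Theta}$ have their nominal limiting coverage when $s=0$, and smaller coverage when $s>0$. For the inverse of Mestre's estimator, the two coordinates of the mean are multiplied by $5.76$ and $0.09$, respectively.

### B. The Nonseparated Experiment of [1]

That experiment uses $\boldsymbol\gamma=(1,1/2,1/3)$ and $c_i=1/8$. Write $\Xi$ in the variable $1/w$, keep only the two adjacent terms, and use
$$\min_{0<t<1}\Big(\frac A{t^2}+\frac B{(1-t)^2}\Big)=(A^{1/3}+B^{1/3})^3.$$
This gives $\delta_1>1$ and $\delta_2>5$. By Theorem 1, the direct estimator is inconsistent in this experiment. It converges to a value above $\gamma_1$ in the first coordinate and below $\gamma_3$ in the last.

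## VI. Conclusion

Under (A1)–(A3), the separation condition for the direct estimator can be weakened to $(K^*-K)^+=o(K)$ for consistency and to $(K^*-K)^+=o(K^{3/5})$ for the centered CLT. Neither condition can be weakened further. Our statements hold in probability or in distribution. We have not determined how close to the threshold the $O(K^{-2})$ bound of [1] on the expected error persists.

## References

[1] J. Zhou, J. Xie and J. Chen, "Direct estimation of eigenvalues of large dimensional precision matrix," arXiv:2509.15554, 2025.

[2] X. Mestre, "On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[3] X. Mestre, "Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] J. Yao, R. Couillet, J. Najim and M. Debbah, "Fluctuations of an improved population eigenvalue estimator in sample covariance matrix models," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

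[5] J. Yao, A. Kammoun and J. Najim, "Estimation of the covariance matrix of large dimensional data," arXiv:1201.4672, 2012.

[6] W. Hachem, A. Hardy and J. Najim, "Large complex correlated Wishart matrices: the Pearcey kernel and expansion at the hard edge," arXiv:1507.06013, 2015.

[7] A. Knowles and J. Yin, "Anisotropic local laws for random matrices," *Probab. Theory Relat. Fields*, vol. 169, 2017.

[8] J. Alt, "Singularities of the density of states of random Gram matrices," arXiv:1708.08442, 2017.

[9] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.*, vol. 1, 1967.

[10] J. Huang and B. Landon, "Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials," *Probab. Theory Relat. Fields*, vol. 175, 2019.

[11] P. von Soosten and S. Warzel, "Random characteristics for Wigner matrices," *Electron. Commun. Probab.*, vol. 24, 2019.

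[12] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[13] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[14] A. T. James, "Distributions of matrix variates and latent roots derived from normal samples," *Ann. Math. Statist.*, vol. 35, 1964.

[15] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

# Supplementary Material

Below, $\gamma_{(1)},\dots,\gamma_{(N)}$ are the eigenvalues of $\mathbf M$, listed with multiplicity.

## Appendix A: Proof of Lemma 1

The equation $F(\omega)=z$ gives $|\omega|\asymp1$ and $h(\omega)=-\eta/v<0$ on $\mathcal D$. Hence $|\gamma_i-\omega|\ge\sqrt{c_i}\,|\omega|$. The atom at zero gives $v\gtrsim\eta$.

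For $w<0$ we have $wF(w)>1-c$, so $F(w)<0$. Thus $\omega$ stays away from the negative axis. If $x$ is real and $\omega(x)$ is not, then $h(\omega(x))=0$. This forces $\operatorname{Re}\omega(x)>0$, since otherwise $|\omega|^2h(\omega)\le c-1$.

Next,
$$\operatorname{Re}(-\omega^2F'(\omega))=-|\omega|^2h(\omega)+2\sum_ic_i\Big(\operatorname{Im}\frac\omega{\gamma_i-\omega}\Big)^2\gtrsim\frac\eta v+v^2\ge\eta^{2/3}.$$
Therefore $|\omega'|\lesssim\eta^{-2/3}$. Integrating along a path that rises by $|z-z'|$, moves across and descends gives the Hölder bound.

Finally, with $e_i=(\gamma_i-a)^2$,
$$(a^2+t^2)^2h(a+\mathrm it)=(c-1)(a^2+t^2)+\sum_ic_i(a^2-e_i)+\sum_i\frac{c_i(a^2-e_i)^2}{e_i+t^2}.$$
This strictly decreases in $t>0$. ∎

## Appendix B: Proof of Lemma 2

*Rank-one evolution.* Let $\mathbf g_j\in\mathbb C^K$ be independent standard complex Gaussian vectors, and put
$$\mathbf A_n=\frac1K\sum_{j\le n}\frac{\mathbf g_j\mathbf g_j^H}{\gamma_{(j)}},\qquad\hat\omega_n(z)=\frac1K\operatorname{tr}(z-\mathbf A_n)^{-1}.$$
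We may take $\hat\omega=\hat\omega_N$. Write $\gamma=\gamma_{(n)}$ and $Q(z)=K^{-1}\mathbf g_n^H(z-\mathbf A_{n-1})^{-1}\mathbf g_n$. The rank-one formula gives
$$\hat\omega_n=\hat\omega_{n-1}-\frac{Q'}{K(\gamma-Q)}.$$

Fix $z$ as in (4), and put $w=\omega(z)$, $v=v(z)$ and
$$z_n=\frac1w+\frac1K\sum_{j\le n}\frac1{\gamma_{(j)}-w},\qquad\eta_n=\operatorname{Im}z_n,\qquad\Delta_n=\hat\omega_n(z_n)-w.$$
Then $z_N=z$, $\Delta_0=0$, $\eta_0\lesssim1$, and
$$\eta_{n-1}-\eta_n=\frac v{K|\gamma-w|^2}\asymp\frac vK,\qquad|z_n-z_{n-1}|\lesssim\frac1K\lesssim K^{-\epsilon}\eta_n.\tag{16}$$
Let $\tau$ be the first $n$ for which $|\Delta_n|>v/\log K$.

*One step.* Condition on $\mathbf g_1,\dots,\mathbf g_{n-1}$, on the event $\tau\ge n$. On the segment $[z_{n-1},z_n]$, we have $|\hat\omega_{n-1}'|\lesssim v/\eta_n$ and $|\hat\omega_{n-1}''|\lesssim v/\eta_n^2$.

Evaluate $Q$ and $Q'$ at $z_n$. Their conditional means are $S=\hat\omega_{n-1}(z_n)$ and $S'=\hat\omega'_{n-1}(z_n)$. By Taylor's formula,
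$$S-w=\Delta_{n-1}+\frac{S'}{K(\gamma-w)}+O\Big(\frac v{K^2\eta_n^2}\Big)=O\Big(\frac v{\log K}\Big).$$
Consequently,
$$\Delta_n=(1+\theta_n)\Delta_{n-1}-\frac{R_n}K+O\Big(\frac v{K^2\eta_n^2}\Big),\qquad\theta_n=\frac{-S'}{K(\gamma-w)(\gamma-S)},\tag{17}$$
where
$$R_n=\frac{Q'}{\gamma-Q}-\frac{S'}{\gamma-S}=\frac{Q'-S'}{\gamma-S}+\frac{Q'}{\gamma-Q}\cdot\frac{Q-S}{\gamma-S}.$$
Since $|S'|\le|\operatorname{Im}S|/\eta_n$, we have
$$|\theta_n|\le\bar\theta_n:=\Big(1+\frac C{\log K}\Big)\frac{\eta_{n-1}-\eta_n}{\eta_n}.$$

The moment bounds for Gaussian quadratic forms give, conditionally,
$$\|Q-S\|_{L^p}+\eta_n\|Q'-S'\|_{L^p}\lesssim\Big(\frac v{K\eta_n}\Big)^{1/2}.$$
Also $|Q'|\le|\operatorname{Im}Q|/\eta_n\le|\gamma-Q|/\eta_n$. Hence, again conditionally,
$$\|R_n\|_{L^p}^2\lesssim\frac v{K\eta_n^3},\qquad|ER_n|=\frac{|E[R_n(Q-S)]|}{|\gamma-S|}\lesssim\frac v{K\eta_n^2}.$$

*Summation.* By (16), $\sum_{j\le n}v/(K\eta_j^l)\lesssim\eta_n^{1-l}$ for $l=2,3$. Put $\Lambda_n=\|\Delta_{n\wedge\tau}\|_{L^p}$. Summing (17) and applying Burkholder's inequality gives
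$$\Lambda_n\le\frac C{K\eta_n}+\sum_{j\le n}\bar\theta_j\Lambda_{j-1}.$$
By Bernoulli's inequality,
$$\prod_{j<i\le n}(1+\bar\theta_i)\le(\eta_j/\eta_n)^{1+C/\log K}\lesssim\eta_j/\eta_n.$$
The discrete Gronwall inequality therefore yields
$$\Lambda_N\lesssim\frac{1+\sum_j\bar\theta_j}{K\eta}\lesssim\frac{\log(2/\eta)}{K\eta}.$$
Markov's inequality gives $P(\tau\le N)\lesssim(K^{-\epsilon}\log^2K)^p$ for every $p$. Since $|\Delta_N|\le2/\eta\lesssim K$, this proves (4).

*Uniformity.* Apply (4) on a $K^{-4}$-net of the region $K\eta v\ge K^{\epsilon/2}$, where both transforms are $K^2$-Lipschitz. W.h.p., $|\hat\omega-\omega|\le K^{\epsilon/2}/(K\eta)$ throughout that region.

For $x+\mathrm i\eta$ outside it, choose $\ell\in(\eta,1)$ with $K\ell v(x+\mathrm i\ell)=K^{\epsilon/2}$. Applying (6) to both transforms gives the same bound with an extra factor $4$.

*Counting.* Put $\ell=1/K$ and remove the segment $[x-\mathrm i\ell,x+\mathrm i\ell]$ from $\Gamma_x$. For real $t\ne u_0$, the integral of $(2\pi\mathrm i)^{-1}(z-t)^{-1}$ over the remaining path equals
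$$1_{(u_0,x]}(t)-\frac\ell\pi\operatorname{Re}\frac1{x+\mathrm i\ell-t}+O\Big(\frac{\ell^2}{(x-t)^2+\ell^2}\Big).$$
Integrate this against $K(\hat\mu-\mu)$, noting that both transforms are bounded near $u_0$. The counting error is
$$\lesssim K^{\epsilon/2}\log K+|\hat\omega(x+\mathrm i\ell)|+|\omega(x+\mathrm i\ell)|=o(K^\epsilon).\qquad∎$$

## Appendix C: Proof of Proposition 1

We integrate by parts in the eigenvalues, in the manner of Stein and Haff. By [14], their density on $0<x_1<\dots<x_N$ is
$$p(\mathbf x)\propto H(\mathbf x)\prod_jx_j^{K-N}\prod_{i<j}(x_j-x_i)^2,\qquad H(\mathbf x)=\int_{U(N)}e^{-K\operatorname{tr}(\mathbf M\mathbf U\operatorname{diag}(\mathbf x)\mathbf U^H)}d\mathbf U.$$
The function $\log H$ is symmetric and convex. Hence $\partial_j\log H\ge\partial_i\log H$ whenever $x_j>x_i$.

Put $\chi(t)=(1-t/\ell)^+$ and define the vector field
$$\mathbf V(\mathbf x)=\sum_{i\le k<j}\chi(x_j-x_i)(\mathbf e_j-\mathbf e_i).$$
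Then $\mathbf V\cdot\nabla\log H\ge0$. Let $\psi=\psi(x_1)$ vanish below $u_0$, equal one above $2u_0$, and be linear in between.

The field $\psi\mathbf V$ is bounded and Lipschitz. The density $p$ vanishes on the boundary, and it decays exponentially together with its gradient. Thus $\int\operatorname{div}(p\psi\mathbf V)=0$, which implies
$$E\Big[\psi\Big(2\sum_{i<j}\frac{V_j-V_i}{x_j-x_i}+(K-N)\sum_j\frac{V_j}{x_j}\Big)+\operatorname{div}(\psi\mathbf V)\Big]\le0.\tag{18}$$

Let $g=x_{k+1}-x_k$ and $\mathcal J=\{j:|x_j-x_k|\le2\ell\}$. Since
$$n_\ell=K\int\frac{\ell^2}{(t-x_k)^2+\ell^2}\,d\hat\mu(t),$$
we have $n_\ell\ge1$ and $|\mathcal J|\le5n_\ell$. Also $V_j=0$ unless $|x_j-x_k|<\ell$. We estimate the terms of (18) on the event $x_1>u_0$.

- The divergence is $O(n_\ell^2/\ell)$.
- For $i,j\in\mathcal J$ on the same side of the cut, $|V_j-V_i|\le|\mathcal J|\,|x_j-x_i|/\ell$. These pairs contribute $O(n_\ell^3/\ell)$.
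- Pairs in $\mathcal J$ on opposite sides contribute nonnegative terms. Their sum is at least $2\chi(g)/g$, because of the pair $(k,k+1)$.
- Every remaining point $t$ is either some $x_i$ with $i\notin\mathcal J$ or one of the $K-N$ zeros. It satisfies $|t-x_k|>2\ell$, and
$$\sum_{j\in\mathcal J}\frac{V_j}{x_j-t}=\sum_{\substack{i\le k<j\\ i,j\in\mathcal J}}\chi(x_j-x_i)\Big(\frac1{x_j-t}-\frac1{x_i-t}\Big)=O\Big(\frac{n_\ell^2\,\ell}{(t-x_k)^2}\Big).$$
Summing over these points gives $O(n_\ell^3/\ell)$.

Thus $E[\psi\chi(g)/g]\lesssim En_\ell^3/\ell$. The result follows from $1/g\le\chi(g)/g+1/\ell$. ∎

## Appendix D: Slowly Closing Gaps

We complete Lemma 4 for $\delta<-K^{-1/20}$ by the method of [15]. We first derive a version of [1, Theorem 3] on $\mathcal D$:
$$|E\hat\omega(z)-\omega(z)|\lesssim K^{-2}\eta^{-8}.\tag{19}$$

Take $\mathbf M$ diagonal, and put $\mathbf G=(z-\hat{\mathbf R})^{-1}$ and $w=E\hat\omega(z)$. Gaussian integration by parts gives $E[zG_{jj}(\gamma_{(j)}-\hat\omega)]=\gamma_{(j)}$. Together with $z\hat\omega=1-c+zK^{-1}\operatorname{tr}\mathbf G$, this yields
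$$z=F(w)+e,\qquad e=\frac zwE\Big[(\hat\omega-w)\,\frac1K\operatorname{tr}\big((\mathbf M-w)^{-1}\mathbf G\big)\Big].$$
The atom at zero gives $|\operatorname{Im}w|\gtrsim\eta$. For deterministic $\mathbf D$, the Gaussian Poincaré inequality gives $\operatorname{Var}(K^{-1}\operatorname{tr}\mathbf D\mathbf G)\lesssim\|\mathbf D\|^2K^{-2}\eta^{-4}$. Hence $|e|\lesssim K^{-2}\eta^{-6}$.

If $|e|\le\eta/2$, uniqueness gives $w=\omega(z-e)$, and (19) follows. Otherwise $K^{-2}\eta^{-7}\gtrsim1$, and (19) follows from the trivial bound $2/\eta$.

By the Helffer–Sjöstrand formula, (19) implies, for smooth $\phi$ supported in $[u_0,u_1]$,
$$\Big|E\sum_j\phi(x_j)-K\int\phi\,d\mu\Big|\lesssim K^{-1}\|\phi\|_{C^9}.\tag{20}$$
By Lemma 3(a), there is $\varrho\asymp K^{-3/40}$ such that $[q-2\varrho,q+2\varrho]$ misses the support of $\mu$. Note that $K^{-1}\varrho^{-9}\to0$. Applying (20) to a bump function shows that the expected number of eigenvalues in $[q-\varrho,q+\varrho]$ tends to zero.

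Now take $\phi=1$ on $[2u_0,q-\varrho]$, supported in $[u_0,q+\varrho]$, with $l$th derivative $O(\varrho^{-l})$. By (20), $E\sum_j\phi(x_j)=k+o(1)$. The Poincaré inequality gives
$$\operatorname{Var}\sum_j\phi(x_j)\lesssim K^{-1}E\sum_j\phi'(x_j)^2=o(K^{-1}\varrho^{-2})=o(1).$$
With probability tending to one, exactly $k$ eigenvalues therefore lie below $q-\varrho$, and all the others lie above $q+\varrho$. Since $\varrho\ge d$, the point $y=q$ has the required properties. ∎
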